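\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Price of Overall Convexity in Mean Filtering of Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonconvex penalty can be combined with a quadratic data term so that the denoising objective remains convex. We determine what this restriction costs for piecewise constant images in Gaussian noise. Let $a$ be the ratio of contrast to noise level, and consider the mean squared error per pixel in excess of that of an oracle which knows the edges. The best possible excess is $\exp(-\Theta(a^2))$, and $\ell_0$ minimization attains it. We prove that in two dimensions the best excess over all translation-invariant, convexity-preserving penalties of range $r$ is $\exp(-\Theta(\min\{a^2,(ra)^{4/3}\}))$. The lower bound assumes no particular form of the penalty, so it covers learned convolutional regularizers. The upper bound is attained by an explicit strongly convex program. On an $n\times n$ image, penalties of fixed range therefore need contrast of order $(\ln n)^{3/4}$ to match the oracle, although $(\ln n)^{1/2}$ suffices in principle. A range of order $(\ln n)^{1/4}$ is necessary and sufficient to close this gap. In three or more dimensions, nearest-neighbor penalties already attain the optimal order.
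\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecovering} a piecewise constant (PWC) signal from noisy samples is the model problem behind change point detection, segmentation, and edge-preserving image restoration. Its natural formulation penalizes the number of jumps. On a line, this $\ell_0$ problem is solved by dynamic programming. On an image grid no efficient exact method is known, so convex formulations matter most there.

The standard convex formulation is total variation (TV) denoising \cite{ROF}. It shrinks true jumps and can create false ones, an effect called stair-casing \cite{RW}. One remedy makes the penalty nonconvex, but only as far as the data term can compensate. The idea goes back to \cite{BZ,Nik}. It was developed for TV in \cite{SPB,MRW,LMS,Sel}, and it also underlies learned weakly convex regularizers \cite{GNU}.

Malek-Mohammadi, Rojas, and Wahlberg \cite{MRW} asked whether such a program can recover the jumps exactly. For one-dimensional signals they gave a sufficient condition, which involves the unknown minimizer, and they observed exact recovery once the jumps are large. They also pointed out that convexity limits how closely the penalty can imitate the $\ell_0$ norm. This raises a question for the images that motivated their work. How much statistical accuracy is lost to the convexity requirement, and can a better penalty win it back?

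Existing bounds do not answer it. TV on grids is analyzed in \cite{HR}. For $N$ pixels split into $K$ rectangles of bounded aspect ratio, the total squared error of optimally tuned TV is of order $K^{3/4}N^{1/4}$, up to logarithms \cite{TZ}. For convexity-preserving penalties on graphs, the closest result is the oracle inequality of Varma, Lee, Kova\v{c}evi\'c, and Chi \cite{VLKC}. On PWC images it grows linearly with the number of true edges, as do the bounds for approximate $\ell_0$ minimization in \cite{FG}. An oracle which knows the edges has total error $K$. We know of no earlier lower bound for the whole class of local convexity-preserving penalties on images.

\subsection{Contribution}
We find the order of the optimal error exponent for every range and every dimension $d\ge2$.
\begin{enumerate}
\item In two dimensions, no convexity-preserving penalty of range $r$ has an exponent of larger order than $(ra)^{4/3}$. This converse is the main contribution. Under a weak Lipschitz condition it holds already for images with two large regions.
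\item An explicit pairwise penalty attains the exponent $\min\{a^2,(ra)^{4/3}\}$. With range $\sqrt a$, a strongly convex program thus has an exponent of the same order as $\ell_0$ minimization.
\item For $d\ge3$, nearest-neighbor penalties attain the exponent $a^2$.
\item The penalties of \cite{MRW}, applied on a grid, recover all edges under a condition on the true image alone.
\end{enumerate}

The number $4/3$ comes from the matching theorem of Leighton and Shor \cite{LS,Tal}. Ding and Wirth \cite{DW} found the same number in the correlation length of the random field Ising model, and \cite{TZ} applies their estimate to TV. Weighing noise against boundary length is the idea of Imry and Ma \cite{IM}. Our upper bounds combine these tools with the usual check that an oracle is stationary \cite{MCP}. The converse needs a different argument, because a general local penalty has no coarea formula and its individual terms can be arbitrarily nonconvex.

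\subsection{Notations and Outline}
\emph{Notations}: Pixels form the periodic grid $\Z_n^d$, where $d\ge2$, $n$ is a power of two, and $N=n^d$. The graph distance is $|u-v|$, and an edge is a pair at distance one. The norm $\|\cdot\|$ is Euclidean. For a set $S$, $\partial S$ is its edge boundary, $\one_S$ its indicator, $h(S)=\sum_{u\in S}h_u$, and $\bar h_S=h(S)/|S|$. $\TV(h)$ is the sum of $|h_u-h_v|$ over all edges, and $\TV_S(h)$ is the sum over edges inside $S$. Unless stated otherwise, $c,C,a_0$ are positive constants that depend only on $d$ and on the constant $\kappa$ below. Their values may change from line to line.

Section~\ref{sec:desc} describes the problem and the estimator, and Section~\ref{sec:theory} states the main results. Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Description of the Problem and the Estimator}\label{sec:desc}
We observe $y=x^*+w$, where the $w_u$ are independent standard Gaussian variables. The image $x^*$ is constant on each of $K=K(x^*)$ regions, which partition the grid. The regions must satisfy a discrete trace inequality.

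\begin{property}
A set $\Omega$ is \emph{$\kappa$-regular} if, for every $h$,
\begin{equation}\label{eq:reg}
\TV\big((h-\bar h_\Omega)\one_\Omega\big)\le\kappa\,\TV_\Omega(h).
\end{equation}
\end{property}

Regular sets are connected and have no narrow necks, but they may have any size. Single pixels are regular. So are dyadic cubes and the rough-edged regions of Lemma~\ref{lem:tile}, with $\kappa_0=165d$. Throughout, we fix $\kappa\ge\kappa_0$, and $r$ is an integer with $1\le r\le n/4$.

Let $\cX(a,r)$ be the set of images with $\kappa$-regular regions such that $|x^*_u-x^*_v|\ge a$ whenever $u,v$ lie in different regions and $|u-v|\le r$. Let $T$ be the space of images that are constant on the true regions, and let $P$ be the orthogonal projection onto $T$. The oracle $Py$ has risk $\E\|Py-x^*\|^2=K$. The \emph{regret} of an estimator is
\[
\Reg(\xh)=\frac1N\sup_{x^*\in\cX(a,r)}\Big(\E\|\xh-x^*\|^2-K(x^*)\Big).
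\]

\subsection{The Class of Penalties}
We study minimizers $\xh$ of
\begin{equation}\label{eq:prog}
G(x)=\tfrac12\|y-x\|^2+R(x).
\end{equation}

\begin{property}\label{prop:cp}
$R$ is a \emph{convexity-preserving penalty of range $r$} if
\begin{enumerate}
\item[(a)] $R(x)=\sum_{v}\psi\big(x_{v+\{0,\dots,r\}^d}\big)$ for some real-valued function $\psi$, and
\item[(b)] $F(x)=\frac12\|x\|^2+R(x)$ is convex.
\end{enumerate}
\end{property}

We call the sets $v+\{0,\dots,r\}^d$ \emph{patches}. The function $\psi$ may depend on $n$, $a$, and $\kappa$. The class contains isotropic and anisotropic TV, their convexity-preserving variants \cite{MRW,LMS}, penalties on higher differences, and the convolutional regularizers of \cite{GNU}. In Bayesian terms, it describes maximum a posteriori estimation under a stationary Markov random field prior with log-concave posterior. If the minimizer is not unique, any measurable choice is allowed. If it fails to exist with positive probability, we count the risk as infinite.

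\subsection{Relation to $\ell_0$ Minimization and to Convex Penalties}
The following benchmarks come from standard arguments. Here $\nabla$ is the edge difference operator.

\begin{proposition}\label{prop:bench}
Let $a\ge a_0$.
\begin{enumerate}
\item[(a)] For $R(x)=\frac{a^2}{256d}\|\nabla x\|_0$, we have $\E\|\xh-Py\|^2\le CNe^{-ca^2}$ on $\cX(a,r)$.
\item[(b)] If $n\ge e^{Ca^2}$, every estimator has regret at least $e^{-Ca^2}$.
\item[(c)] If $n\ge64$ and $R$ is convex, the regret is at least $c$, however large $a$ is.
\end{enumerate}
\end{proposition}

So a local penalty can reach the optimal exponent $a^2$ if convexity is abandoned, while the regret of a convex penalty does not decay at all.

\subsection{The Proposed Penalty and Its Convexity}
Let $f$ be concave and continuously differentiable on $[0,\infty)$, with
\begin{equation}\label{eq:f}
f(0)=0,\qquad f'(0)=1,\qquad f'\text{ 1-Lipschitz},\qquad \lim_{t\to\infty}f'(t)=0.
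\end{equation}
Examples are $f(t)=1-e^{-t}$, used in \cite{MRW}, and the minimax concave function \cite{MCP}, for which $f'(t)=(1-t)_+$. Let $b_\rho$ be the number of pixels $v$ with $1\le|u-v|\le\rho$. We use
\begin{equation}\label{eq:pen}
R(x)=\sum_{\{u,v\}}\omega_{uv}\,\sigma^2f\Big(\frac{|x_u-x_v|}{\sigma}\Big),\qquad
\omega_{uv}=\frac{\one\{|u-v|=1\}}{8b_1}+\frac{\one\{1\le|u-v|\le\rho\}}{8b_\rho}.
\end{equation}
Since $\sum_v\omega_{uv}=1/4$,
\begin{equation}\label{eq:budget}
\sum_{\{u,v\}}\omega_{uv}(|h_u|+|h_v|)^2\le\tfrac12\|h\|^2 .
\end{equation}
The function $\sigma^2f(|t|/\sigma)+t^2/2$ is convex, so \eqref{eq:budget} shows that $R+\frac14\|\cdot\|^2$ is convex. Hence $G$ is $\frac12$-strongly convex, and \eqref{eq:pen} has Property~\ref{prop:cp} for every $r\ge\rho$.

\section{Theoretical Analysis}\label{sec:theory}
Define
\[
\cE(a,r)=\begin{cases}\min\{a^2,(ra)^{4/3}\},&d=2,\\ a^2,&d\ge3.\end{cases}
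\]

\begin{theorem}\label{thm:main}
Let $a\ge a_0$ and $n\ge e^{C\cE(a,r)}$. Then
\[
e^{-C\cE(a,r)}\le\inf_R\Reg(\xh)\le e^{-c\cE(a,r)},
\]
where the infimum is over all convexity-preserving penalties of range $r$.
\end{theorem}

The upper bound follows from a stronger statement, which needs no lower bound on $n$.

\begin{theorem}\label{thm:mcp}
Let $a\ge a_0$. In \eqref{eq:pen}, take $f'(t)=(1-t)_+$ and $\sigma=a/2$. Take $\rho=\min\{r,\lfloor\sqrt a\rfloor\}$ if $d=2$, and $\rho=1$ if $d\ge3$. Then, for every $x^*\in\cX(a,r)$,
\[
\E\|\xh-Py\|^2+\Pp\{\xh\ne Py\}\le CNe^{-c\cE(a,r)}.
\]
\end{theorem}

Other choices of $f$ may leave a bias in the gray levels, but they still remove stair-casing.

\begin{theorem}\label{thm:exp}
Let $f$ satisfy \eqref{eq:f}, and choose $t_0\ge1$ with $f'(t_0)\le1/(2\kappa)$. In \eqref{eq:pen}, take $\rho=1$ and $\sigma=a/(4t_0)$. If $a\ge a_0$ and $x^*\in\cX(a,1)$, then
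\[
\Pp\{\sgn(\nabla\xh)\ne\sgn(\nabla x^*)\}\le CNe^{-c\cE(a,1)}.
\]
Here the constants also depend on $t_0$.
\end{theorem}

\smallskip\noindent\textbf{Remark 1.} The equation $\cE(a,r)=\ln n$ has the solution
\[
a^*=\max\Big\{\sqrt{\ln n},\ \frac{(\ln n)^{3/4}}{r}\Big\}\quad(d=2),\qquad a^*=\sqrt{\ln n}\quad(d\ge3).
\]
Let $n\to\infty$. If $a\ge Ca^*$, the estimator of Theorem~\ref{thm:mcp} equals the oracle with probability tending to one, and its total excess risk tends to zero. If $a_0\le a\le ca^*$, Theorem~\ref{thm:main} shows that every convexity-preserving penalty of range $r$ has total excess risk at least $n^{d-1}$ on some image.

\smallskip
We turn to the converse in two dimensions. Say that $R$ has \emph{slope at most $L$}, where $L\ge1$, if
\[
|R(x)-R(x')|\le L\|x-x'\|_1\qquad\text{for all }x,x'\in[-2a,2a]^N.
\]
Let $C_1$ be a large absolute constant, and let $\ell$ be the least power of $16$ with $\ln\ell\ge C_1(ra)^{4/3}$. Put
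\[
M=24\lceil L\rceil\ell^2,\qquad W=\big([-3\ell,M+3\ell]\times[-3\ell,3\ell]\big)\cap\Z^2,\qquad V(t)=\psi(t\one).
\]
The key lemma gives each penalty an edge shape that it cannot reproduce, whatever the rest of the image looks like.

\begin{lemma}\label{lem:key}
Let $d=2$, $a\ge2$, and $n\ge8M$. Let $R$ have Property~\ref{prop:cp} and slope at most $L$, and let $V$ be $(1/\ell)$-Lipschitz on $[0,a]$. Then there exist
\begin{itemize}
\item a 1-Lipschitz function $\varphi:\Z\to\Z$ that vanishes outside $(-2\ell,M+2\ell)$ and satisfies $|\varphi|\le3\ell$, and
\item an event $\mathcal B$, determined by the noise in $W$, with $\Pp(\mathcal B)\ge1/2$,
\end{itemize}
with the following property. If $x^*_{ij}=a\one\{j\le\varphi(i)\}$ on $W$ and $\mathcal B$ occurs, every minimizer of \eqref{eq:prog} satisfies
\[
\max_{u\in W}|\xh_u-x^*_u|>\frac1{L\ell^2}.
\]
\end{lemma}

The idea is as follows. Take a band of width about $\ell$ between a region of level $a$ and a region of level $0$, and raise its level from $0$ to $a$. At each end of this path, one border of the band is a true edge and the other is invisible. The noise can choose the invisible border, and thereby gains about $(\ln\ell)^{3/4}$ per unit length. To resist this at both ends, the derivative of $R$ along the path must drop by that amount.

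Convexity permits a drop of $a$ times the width, so there is no contradiction yet. Locality, however, lets us cut out the interior of the band and reduce its width to $2r$. This requires the two borders to have the same shape. We arrange that on average, by drawing both borders from the law of the curve that the noise would choose.

The hypotheses on $L$ and $V$ hold automatically when the regret is small (Lemma~\ref{lem:apriori}), which is why Theorem~\ref{thm:main} does not contain them. The next theorem shows that the loss is not caused by small or numerous regions.

\begin{theorem}\label{thm:two}
Let $d=2$ and $a\ge2$, and let $R$ have Property~\ref{prop:cp}.
\begin{enumerate}
\item[(a)] If $R$ has slope at most $L$, some $x^*\in\cX(a,r)$ with $K\le2$ satisfies
\[
\E\|\xh-x^*\|^2\ge nL^{-3}e^{-C(ra)^{4/3}}.
\]
\item[(b)] Suppose that $\psi(z+t\one)=\psi(z)$ and $|\psi(z)-\psi(z')|\le n^{1/3}\|z-z'\|_\infty$ for all $z,z',t$. If $ra\le c(\ln n)^{3/4}$, there is an $x^*\in\cX(a,r)$ with $K=2$ such that, with probability tending to one as $n\to\infty$, every minimizer has a false edge.
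\end{enumerate}
\end{theorem}

\smallskip\noindent\textbf{Remark 2.} Take $a=(\ln n)^{2/3}$ and images with at most two regions. The worst risk of $\ell_0$ minimization is $2+o(1)$. The same holds for the convex program of Theorem~\ref{thm:mcp} with $r=\lceil(\ln n)^{1/4}\rceil$. Every convexity-preserving penalty of fixed range and slope $n^{o(1)}$ has worst risk at least $n^{1-o(1)}$.

\section{Conclusion}\label{sec:conc}
For PWC images, neither locality of the penalty nor convexity of the objective alone lowers the order of the error exponent. In two dimensions the two together lower it from $a^2$ to $a^{4/3}$, and in higher dimensions they do not. At a fixed range, no design or training of the penalty improves on the order reached by a simple pairwise one. Enlarging the range to $\sqrt a$ restores the optimal order.

We have not determined the constants in the exponents. The converse concerns penalties of the form in Property~\ref{prop:cp}, so it does not cover constructions of unbounded range such as the Moreau-enhanced TV of \cite{Sel}.

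\appendix
We write $\zeta_u=(|(Pw)_u|-a/4)_+$. Each $(Pw)_u$ is Gaussian with variance at most one, so
\begin{equation}\label{eq:zeta}
\E\|\zeta\|^2+\Pp\{\zeta\ne0\}\le CNe^{-a^2/32}.
\end{equation}

\subsection{A Family of Test Images}
Let $m$ be a power of two with $4\le m\le n$. A \emph{profile} is an integer-valued 1-Lipschitz function on $\{1,\dots,m\}^{d-1}$ that is constant outside the central cube $(m/4,3m/4]^{d-1}$.

\begin{lemma}\label{lem:tile}
If $\varphi$ is a profile with $m/4\le\varphi\le m$, then $\Omega=\{(i,j):1\le j\le\varphi(i)\}$ satisfies \eqref{eq:reg} with constant $\kappa_0$, both in $\Z^d$ and in $\Z_n^d$.
\end{lemma}
\begin{IEEEproof}
We work in $\Z^d$. Passing to the torus cannot increase the left side of \eqref{eq:reg} or decrease the right side.

Let $Q$ be the box formed by the lowest $m/4$ layers. Averaging one coordinate at a time gives $\sum_Q|h-\bar h_Q|\le m\TV_Q(h)$. Comparing each pixel with the lowest $m/4$ pixels of its column gives
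\[
\sum_\Omega|h-\bar h_Q|\le4\sum_Q|h-\bar h_Q|+m\TV_\Omega(h)\le5m\TV_\Omega(h).
\]
Hence $\sum_\Omega|h-\bar h_\Omega|\le10m\TV_\Omega(h)$.

To each edge of $\partial\Omega$, with inner endpoint $u$, assign a straight segment $I\subset\Omega$ of $m/4$ pixels that starts at $u$. If the edge crosses the bottom or a side of $\{1,\dots,m\}^d$, take $I$ perpendicular to that face. Otherwise $u$ is the top of its column, and $I$ runs downward. Then
\[
|h_u-\bar h_\Omega|\le\frac4m\sum_I|h-\bar h_\Omega|+\TV_I(h).
\]
Each pixel lies in at most $4d$ of the segments. So the boundary edges contribute at most $164d\TV_\Omega(h)$ to the left side of \eqref{eq:reg}, and the inner edges contribute $\TV_\Omega(h)$.
\end{IEEEproof}

A \emph{tile image} is built as follows. Split the grid into cubes of side $m$. Give each tile a profile with values in $[m/4,3m/4]$ and an offset in $2a\Z$, with different offsets for distinct tiles that touch, even at a corner. In each tile, the image equals the offset plus $a\one\{j\le\varphi(i)\}$. There are two regions per tile, and both are regular by Lemma~\ref{lem:tile} and reflection. The image lies in $\cX(a,r)$ if $r\le m$ or if all offsets are distinct.

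\subsection{Proof of Proposition \ref{prop:bench}}
(a) This is the model selection argument of \cite{BM}. Put $\beta=a^2/(256d)$ and $h=\xh-Py$. If $\xh$ misses a true edge $\{u,v\}$, then $a/2\le|h_u|+|h_v|+\zeta_u+\zeta_v$. So at most $32d(\|h\|^2+\|\zeta\|^2)/a^2$ true edges are missed.

For a set $A$ of edges inside regions, consider the images that are orthogonal to $T$ and jump only on $A$ and on true edges. They form a space of dimension at most $|A|$. Let $P_A$ be the projection onto it. With $A$ the set of false edges of $\xh$, the inequality $G(\xh)\le G(Py)$ gives
\[
\tfrac12\|h\|^2\le\|P_Aw\|\,\|h\|-\beta|A|+\tfrac18(\|h\|^2+\|\zeta\|^2).
\]
Thus $\|h\|^2\le8U+\|\zeta\|^2$, where $U=\max_A(\|P_Aw\|^2-\beta|A|)$. By Jensen's inequality,
\[
\E U\le4\ln\sum_A2^{|A|/2}e^{-\beta|A|/4}\le4\sqrt2\,dNe^{-\beta/4}.
\]
Now use \eqref{eq:zeta}.

(b), (c) We use Assouad's method \cite{Tsy}. Take tile images with distinct offsets, whose profiles equal $m/2$ plus an independent fair bit at each point of the central cube. Flipping a bit from $0$ to $1$ raises one pixel $u$ by $a$. Let $e_u,e'_u$ be the errors at $u$ under the two images.

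For any estimator, the two-point bound gives $\frac12(\E e_u^2+\E e_u'^2)\ge\eta$ with $\eta=\frac{a^2}2\Pp\{w_u>a/2\}\ge e^{-Ca^2}$.

If $R$ is convex, $y\mapsto\xh$ is nonexpansive. Couple the two experiments by changing the sign of $w_u$. When $1\le w_u\le2$ and $a\ge4$, the observations are at distance at most $a-2$, so $e_u-e'_u\ge2$. This event has probability above $1/8$, so we may take $\eta=1/8$.

In both cases, let $m\ge4$ be the least power of two with $\eta m\ge8$. The average risk per tile is at least $4$, against $2$ for the oracle. The regret is therefore at least $2m^{-d}$. \hfill$\blacksquare$

\subsection{Auxiliary Lemmas for the Upper Bounds}
We use the following form of the Leighton--Shor bound \cite[Prop.~2.2 and Eq.~(11)]{DW}. For a square $Q\subset\Z^2$ of side $k\ge4$ and $t>0$,
\begin{equation}\label{eq:LS}
\Pp\big\{\Xi_Q>C(\ln k)^{3/4}+t\big\}\le2e^{-t^2/2},\qquad \Xi_Q=\max_{\emptyset\ne S\subset Q}\frac{|w(S)|}{|\partial S|}.
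\end{equation}
It is stated there for connected sets, and the general case follows by splitting $S$ into components. For a power of two $k$ with $4\le k\le n$, let $\Pi_k$ average over the dyadic squares of side $k$.

\begin{lemma}\label{lem:block}
Let $d=2$ and $\lambda\ge C(\ln k)^{3/4}$. There is a random variable $Z\ge0$ with $\E Z^2+\Pp\{Z>0\}\le CNe^{-c\lambda^2}$ such that
\[
\langle w,h-\Pi_kh\rangle\le\lambda\TV(h)+Z\|h\|\quad\text{for all }h.
\]
\end{lemma}
\begin{IEEEproof}
On each square $Q$, integration over level sets and Lemma~\ref{lem:tile} give $\langle w,(h-\bar h_Q)\one_Q\rangle\le\kappa_0\Xi_Q\TV_Q(h)$. Call $Q$ bad if $\kappa_0\Xi_Q>\lambda$, and let $Z^2$ be the sum of $w_u^2$ over the bad squares. The claim follows from \eqref{eq:LS} and the Cauchy--Schwarz inequality.
\end{IEEEproof}

Let $J_\Omega(h)=\sum_{\{u,v\}\subset\Omega}\omega_{uv}|h_u-h_v|$, and let $J$ be the sum of $J_\Omega$ over the true regions. Note that $J(h)=J(h-Ph)$. Summing \eqref{eq:reg} over the regions gives
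\begin{equation}\label{eq:TVJ}
\TV(h)\le\kappa\sum_\Omega\TV_\Omega(h)\le CJ(h)\qquad\text{for }h\perp T.
\end{equation}
At coarse scales, the long pairs improve this by a factor $\rho$.

\begin{lemma}\label{lem:coarse}
If $d=2$, $h\perp T$, and $k\ge\rho^3$, then $\TV(\Pi_kh)\le CJ(h)/\rho$.
\end{lemma}
\begin{IEEEproof}
For any image $g$,
\[
\TV(\Pi_kg)\le\frac1k\sum_u\big(|g_{u+(k,0)}-g_u|+|g_{u+(0,k)}-g_u|\big)\le\min\Big\{\TV(g),\frac{4\|g\|_1}{k}\Big\}.
\]
It therefore suffices to find, for each region, a decomposition $h\one_\Omega=h_1+h_2$ with
\[
\TV(h_1)\le CJ_\Omega(h)/\rho,\qquad\|h_2\|_1\le C\rho^2J_\Omega(h).
\]
If $\rho<8$, take $h_2=0$. If $|\Omega|\le\rho^2$, take $h_1=0$ and use $\|h\one_\Omega\|_1\le|\Omega|\TV_\Omega(h)$.

In the remaining case, let $s$ be the power of two in $(\rho/16,\rho/8]$. For $u\in\Omega$, put $S_t=\{v\in\Omega:|u-v|\le t\}$. For $t\le s$ we have $|S_t|\le|\Omega|/2$. The planar isoperimetric inequality and \eqref{eq:reg}, applied to $\one_{S_t}$, give
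\[
2\sqrt{|S_t|}\le\tfrac12|\partial S_t|\le\kappa\TV_\Omega(\one_{S_t})\le4\kappa(|S_{t+1}|-|S_t|).
\]
So $\sqrt{|S_t|}$ grows by at least $1/(6\kappa)$ per step, and $|S_s|\ge c\rho^2$.

For a dyadic square $Q$ of side $s$ that meets $\Omega$, let $Q^+$ be the part of $\Omega$ in $Q$ and its eight neighbors. We have shown that $|Q^+|\ge c\rho^2$. Define $g=\bar h_{Q^+}$ on $Q\cap\Omega$. If two such squares $Q_1,Q_2$ are equal or adjacent, all distances in $Q_1^+\cup Q_2^+$ are at most $7s\le\rho$. All pairs there have weight at least $c\rho^{-2}$. Hence
\[
\sum_{Q\cap\Omega}|h-g|\le CJ_{Q^+}(h),\qquad|\bar h_{Q_1^+}-\bar h_{Q_2^+}|\le C\rho^{-2}J_{Q_1^+\cup Q_2^+}(h).
\]
Adjacent squares share $s$ edges, and each pair of pixels is counted a bounded number of times. So $\sum_\Omega|h-g|\le CJ_\Omega(h)$ and $\TV_\Omega(g)\le CJ_\Omega(h)/\rho$.

Take $h_1=(g-\bar g_\Omega)\one_\Omega$. The bound on $\TV(h_1)$ follows from \eqref{eq:reg}. Since $\bar h_\Omega=0$, we have $\|h_2\|_1\le2\sum_\Omega|h-g|$.
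\end{IEEEproof}

\begin{lemma}\label{lem:noise}
Fix $\varepsilon>0$, on which the constants may depend. Let $a\ge a_0$, and let $\rho$ be as in Theorem~\ref{thm:mcp}. There is a random variable $Z\ge0$ with $\E Z^2+\Pp\{Z>0\}\le CNe^{-c\cE(a,r)}$ such that
\[
\langle w,h\rangle\le\varepsilon aJ(h)+Z\|h\|\quad\text{for all }h\perp T.
\]
\end{lemma}
\begin{IEEEproof}
First let $d\ge3$. As in \cite{HR}, put $g=\nabla(\nabla^T\nabla)^+w$, so that $\langle w,h\rangle=\langle g,\nabla h\rangle$ for $h\perp\one$. The eigenvalue of $\nabla^T\nabla$ at the integer frequency $\xi\in(-n/2,n/2]^d$ is at least $16\|\xi\|^2/n^2$. By symmetry, each entry of $g$ has variance
\[
\frac{\operatorname{tr}(\nabla^T\nabla)^+}{dN}\le\frac{n^2}{16dN}\sum_{\xi\ne0}\|\xi\|^{-2}\le C.
\]
We have $\langle g,\nabla h\rangle\le\lambda\TV(h)+Z\|h\|$ with $Z=2\sqrt d\,\|(|g|-\lambda)_+\|$. Take $\lambda=ca$, and use \eqref{eq:TVJ} and the Gaussian tail bound.

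Now let $d=2$. Let $k_1$ be the least power of two that is at least $\min\{n,4\rho^3\}$. Let $k_2$ be the largest power of two that is at most $\min\{n,\exp(c_1(\rho a)^{4/3})\}$, where $c_1$ is small. Since $\rho\le\sqrt a$ and $a\ge a_0$, we have $k_1\le k_2$. With $h'=\Pi_{k_1}h$,
\[
\langle w,h\rangle=\langle w,h-\Pi_{k_1}h\rangle+\langle w,h'-\Pi_{k_2}h'\rangle+\langle w,\Pi_{k_2}h\rangle .
\]
For the first term, use Lemma~\ref{lem:block} with $\lambda=ca$, and then \eqref{eq:TVJ}. For the second, use Lemma~\ref{lem:block} with $\lambda=c\rho a$, and then Lemma~\ref{lem:coarse}; if $k_1=n$, this term is zero. The condition on $\lambda$ holds in the first case because $a\ge a_0$, and in the second because $c_1$ is small.

The third term is zero if $k_2=n$. Otherwise it is at most $\|\Pi_{k_2}w\|\,\|h\|$, and
\[
1\le\E\|\Pi_{k_2}w\|^2=N/k_2^2\le4Ne^{-c\cE(a,r)}.
\]
In that case the asserted bound on $\Pp\{Z>0\}$ is trivial. Let $Z$ be the sum of the three remainders.
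\end{IEEEproof}

\subsection{Proofs of Theorems \ref{thm:mcp} and \ref{thm:exp}}
Write $G'(x;h)$ for the directional derivative.

For Theorem~\ref{thm:mcp}, put $h=\xh-Py$. Strong convexity gives $\frac12\|h\|^2\le-G'(Py;h)$. The pairs inside regions contribute $\sigma J(h)$ to $G'(Py;h)$. For a pair in different regions with $\omega_{uv}>0$, the derivative of the potential has modulus
\[
\big(a/2-|(Py)_u-(Py)_v|\big)_+\le\zeta_u+\zeta_v .
\]
By \eqref{eq:budget}, and by Lemma~\ref{lem:noise} with $\varepsilon=1/2$,
\[
\tfrac12\|h\|^2\le\langle w,h-Ph\rangle-\tfrac a2J(h)+\tfrac12\|\zeta\|\,\|h\|\le\big(Z+\tfrac12\|\zeta\|\big)\|h\|.
\]
So $\|h\|\le2Z+\|\zeta\|$, and \eqref{eq:zeta} completes the proof.

For Theorem~\ref{thm:exp}, use Lemma~\ref{lem:noise} with $r=1$ and $\varepsilon a=\sigma/2$, and work on the event $\{Z=0,\ \zeta=0\}$. Let $\tilde x$ minimize $G$ over $T$. Shifting a region $\Omega$ by $t$ changes $R$ by at most $\sigma|t||\Omega|/4$, so $\|\tilde x-Py\|_\infty\le\sigma/4\le a/16$. Across each true edge, $\tilde x$ therefore jumps in the correct direction by at least $a/4=t_0\sigma$.

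It remains to show that $\tilde x=\xh$. The derivative $G'(\tilde x;h)$ is a linear function of $h$ plus $\sigma J(h)$, and it vanishes on $T$. So we need only consider $h\perp T$. Every edge has weight $1/(8d)$, and \eqref{eq:TVJ} gives
\[
G'(\tilde x;h)\ge-\langle w,h\rangle+\sigma J(h)-\frac{\sigma f'(t_0)}{8d}\TV(h)\ge\sigma\Big(-\frac12+1-\frac12\Big)J(h)=0.
\]
Since $G$ is strongly convex, $\tilde x$ is its unique minimizer. \hfill$\blacksquare$

\subsection{Auxiliary Lemmas for the Converse}
In this subsection and the next, $d=2$. The first lemma is a form of the known lower bound that matches \eqref{eq:LS}, and its multiscale construction follows \cite{Tal,DW}. We prove it because we need it for Lipschitz graphs.

\begin{lemma}\label{lem:rough}
Let $\ell=16^k$ with $k\ge1$. Then
\[
\E\max_p\sum_{0\le i<\ell}\ \sum_{-\ell<j\le p(i)}w_{ij}\ge c\,\ell(\ln\ell)^{3/4},
\]
where $p$ ranges over the integer-valued 1-Lipschitz functions with $p(0)=p(\ell)=0$, and $c$ is absolute.
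\end{lemma}
\begin{IEEEproof}
Put $\theta=1/\lceil\sqrt{2k}\rceil$. Consider the 4-adic subintervals $I$ of $[0,\ell)$ of generations $0,\dots,k-1$. They satisfy $\theta|I|\ge8$. Let $\Lambda_I$ be the tent function on $I$ with slopes $\pm1$, so that $\sum_i\Lambda_I(i)=|I|^2/4$.

Given signs $\epsilon=(\epsilon_I)$, build $g_\epsilon$ from coarse to fine scales. Call $I$ \emph{active} if the sum built from earlier generations, which is affine on $I$, has slope of modulus less than one there. In that case add $\theta\epsilon_I\Lambda_I$. All slopes are multiples of $\theta$, so $g_\epsilon$ is 1-Lipschitz and $p=\lfloor g_\epsilon\rfloor$ is admissible. Let $X_\epsilon$ be the corresponding sum of noise.

Call $I$ a \emph{first disagreement} of $\epsilon,\epsilon'$ if they agree on its strict ancestors, $I$ is active, and $\epsilon_I\ne\epsilon'_I$. These intervals are disjoint. On each of them,
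\[
\sum_{i\in I}\big|\lfloor g_\epsilon(i)\rfloor-\lfloor g_{\epsilon'}(i)\rfloor\big|\ge\frac{\theta|I|^2}2\Big(1-\sum_{j\ge1}4^{-j}\Big)-|I|\ge\frac{\theta|I|^2}5 .
\]
Thus $\E(X_\epsilon-X_{\epsilon'})^2\ge\frac\theta5\sum|I|^2$, summed over first disagreements.

Take independent standard Gaussian variables $\xi_{I,\epsilon}$, one for each $I$ and each assignment of signs to $I$ and its ancestors. Define
\[
Y_\epsilon=\frac{\sqrt\theta}4\sum_{I\text{ active}}|I|\,\xi_{I,\epsilon}.
\]
Only first disagreements and their descendants contribute to $Y_\epsilon-Y_{\epsilon'}$, so
\[
\E(Y_\epsilon-Y_{\epsilon'})^2\le\frac\theta{16}\cdot2\cdot\frac43\sum|I|^2=\frac\theta6\sum|I|^2.
\]
The Sudakov--Fernique inequality gives $\E\max X_\epsilon\ge\E\max Y_\epsilon$.

Choose the signs greedily from coarse to fine scales, each time taking the larger of two fresh Gaussian variables, which has mean $\pi^{-1/2}$. Along a chain of intervals, the slope is a symmetric random walk with step $\theta$, stopped at $\pm1$. So each $I$ is inactive with probability at most $k\theta^2\le1/2$. Therefore $\E\max Y_\epsilon\ge\sqrt\theta\,k\ell/(8\sqrt\pi)\ge c\ell k^{3/4}$.
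\end{IEEEproof}

\begin{lemma}\label{lem:apriori}
Let $R$ have Property~\ref{prop:cp}, and let $a\ge2$.
\begin{enumerate}
\item[(a)] If $\Reg(\xh)\le1$, then $R$ has slope at most $19(4r)^3a$.
\item[(b)] If the risk on every constant image is at most $N(3\ell)^{-4}$, then $V$ is $(1/\ell)$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Since $y\in\partial F(\xh)$, monotonicity of the subdifferential gives
\begin{equation}\label{eq:mono}
\langle y-g,\xh-z\rangle\ge0\qquad\text{whenever }g\in\partial F(z).
\end{equation}

(a) Let $k$ be the power of two in $(2r,4r]$, and put $b=k^2a$. Number the residue classes of pixels modulo $k$ by $\chi(u)\in\{1,\dots,k^2\}$. Any image can be rounded, with error at most $b$ per pixel, to an image $x^*$ with $x^*_u\in a\chi(u)+b\Z$. This image lies in $\cX(a,r)$, with single pixels as regions. Its risk is thus at most $2N$.

Let $\|z\|_\infty\le2a$ and $0\ne g\in\partial F(z)$. Let $x^*$ be the rounding of $z'=z+4b\sqrt N g/\|g\|$. The root mean square norms of $\xh-z'$, $\xh-z$, and $y$ are at most $2b\sqrt N$, $6b\sqrt N$, and $6b\sqrt N$. By \eqref{eq:mono},
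\[
2b\sqrt N\|g\|\le\E\langle g,\xh-z\rangle\le\E\langle y,\xh-z\rangle\le36b^2N.
\]
So $\|g\|\le18b\sqrt N$, and $R$ is $19b\sqrt N$-Lipschitz in the Euclidean norm on $[-2a,2a]^N$.

The effect on $R$ of changing one pixel by $t$ depends only on the square of side $2r+1$ around it. Extend that square to a $k$-periodic image, and change all $N/k^2$ copies of the pixel. No patch contains two copies, so the effect is multiplied by $N/k^2$. The displacement has norm $|t|\sqrt N/k$. The effect of the single change is thus at most $19bk|t|\le19(4r)^3a|t|$.

(b) The function $F(t\one)=N(t^2/2+V(t))$ is convex, so $V$ is locally Lipschitz. Let $V$ be differentiable at $t$. Averaging a subgradient over translations shows that $(t+V'(t))\one\in\partial F(t\one)$. Put $\delta=(3\ell)^{-2}$ and $x^*=(t+s)\one$. Taking expectations in \eqref{eq:mono} gives
\[
(V'(t)-s)(s+\mu)\le\delta,\qquad\text{where }\mu=\E\langle\one,\xh-x^*\rangle/N\text{ and }|\mu|\le\delta.
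\]
The choices $s=\pm2\sqrt\delta$ give $|V'(t)|\le3\sqrt\delta=1/\ell$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:key}}
We take $C_1\ge1$, so that $r\le\ell/2$. Let $\mathcal P$ be the set of 1-Lipschitz functions $\Z\to\Z$ that vanish at all multiples of $\ell$ and outside $[\ell,M-\ell]$. They are bounded by $\ell/2$. Define the trapezoid $\tau_H(i)=(H-\operatorname{dist}(i,[0,M]))_+$.

We use triples $(p,q,H)$ with $p,q\in\mathcal P$, of two kinds. In a \emph{thick} triple, $H=2\ell$. In a \emph{thin} triple, $H=2r$ and $p=q$. Each triple defines a band
\[
D=D(p,q,H)=\{(i,j):p(i)<j\le q(i)+\tau_H(i)\}.
\]
Every patch that meets $D$ lies in $W$. Also $|D|\le4\ell M$ and $|W|\le7\ell M$. Let $x_t$ equal $a\one\{j\le p(i)\}+t\one_D$ on $W$, and zero outside $W$. With $s=1/\ell$, put
\[
A=\frac{R(x_s)-R(x_0)}s,\qquad B=\frac{R(x_{a-s})-R(x_a)}s,\qquad\Delta=A+B.
\]
These are deterministic functions of $(p,q,H)$.

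\emph{Step 1: Thin bands.} The function $R(x_t)+t^2|D|/2$ is convex in $t$. Comparing its increments over $[0,s]$ and $[a-s,a]$ gives $\Delta\le a|D|$. Since $|D(p,p,H)|=H(M+H)$,
\begin{equation}\label{eq:thin}
\Delta(p,p,2r)\le4raM.
\end{equation}

\emph{Step 2: Separation of the two borders.} We claim that there are functions $\alpha,\beta,\gamma$ such that, for all thick and thin triples,
\begin{equation}\label{eq:split}
\Delta(p,q,H)=\alpha(p)+\beta(q)+\gamma(H).
\end{equation}
Write $\Delta$ as a sum over patches. A patch that misses $D$ contributes zero, so here we may regard $x_t$ as given by its formula on all of $\Z^2$. Call a patch \emph{lateral} if its columns are not contained in $[0,M]$. On its columns $p=q=0$, so the lateral patches contribute a function of $H$ alone.

Now fix columns $[i,i+r]\subset[0,M]$. Let $p_+$ be the maximum of $p$ and $q_-$ the minimum of $q$ on these columns. For both kinds of triple, $p_++r\le q_-+H$. The patches with these columns and rows $[j,j+r]$ form three groups.
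\begin{itemize}
\item If $j\le p_+$, the patch has no pixel above the band. These patches contribute a function of $p$.
\item If $j>q_-+H-r$, the patch has no pixel below the band. By translation invariance, these patches together contribute a function of $q$ that does not depend on $H$.
\item On the other $H-r+q_--p_+$ patches, $x_t$ is identically $t$. Each contributes
\[
\nu=\frac{V(s)-V(0)+V(a-s)-V(a)}s,\qquad|\nu|\le\frac2\ell.
\]
\end{itemize}
This proves \eqref{eq:split}.

Next we bound $\gamma(2\ell)-\gamma(2r)=\Delta(0,0,2\ell)-\Delta(0,0,2r)$. Each of the $M-r+1$ non-lateral column positions contributes $(2\ell-2r)\nu$ to this difference. The lateral contribution does not depend on $M$. So the difference equals $(M-r)(2\ell-2r)\nu$ plus the same difference for trapezoids built on $[0,r]$ in place of $[0,M]$. Those bands have at most $6\ell^2$ pixels, and $|\Delta|\le2L|D|$ by the slope bound. Therefore
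\begin{equation}\label{eq:gamma}
|\gamma(2\ell)-\gamma(2r)|\le4M+24L\ell^2\le5M.
\end{equation}

\emph{Step 3: Random borders.} Put $X(p)=\sum_{0\le i<M}\sum_{-\ell<j\le p(i)}w_{ij}$. Let $\pi$ be the law of its almost surely unique maximizer over $\mathcal P$. Apply Lemma~\ref{lem:rough} to each of the $M/\ell-2$ blocks. If $C_1$ is large enough,
\[
\Gamma:=\E\max_{\mathcal P}X\ge\tfrac c2M(\ln\ell)^{3/4}\ge15raM.
\]
Draw $p$ and $q$ independently from $\pi$. They have the same law, so \eqref{eq:thin}--\eqref{eq:gamma} give
\[
\E\Delta(p,q,2\ell)=\E\Delta(p,p,2r)+\gamma(2\ell)-\gamma(2r)\le10raM.
\]
From now on $H=2\ell$, and we omit it from the notation. At least one of $\E A(p,q)$ and $\E B(p,q)$ is at most $5raM$.

\emph{Step 4: The bad shape.} Suppose that $\E A\le5raM$. Fix $p$ with $\sum_q\pi(q)A(p,q)\le5raM$, and set
\[
\varphi=p,\qquad U=\max_q\big[w(D(p,q))-A(p,q)\big].
\]
As a process in $q$, $w(D(p,q))$ is a vertical translate of $X(q)$ plus a centered variable that does not depend on $q$. Its maximizer thus has law $\pi$, and its maximum has mean $\Gamma$. Evaluating the bracket at this maximizer gives
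\[
\E U\ge\Gamma-5raM\ge20M.
\]
The variable $U$ is a $\sqrt{4\ell M}$-Lipschitz function of the noise in $W$. By the Gaussian Poincar\'e inequality, its variance is at most $4\ell M$. By Chebyshev's inequality, $\mathcal B=\{U>17M\}$ has probability at least $1/2$.

Let $x^*=x_0$ on $W$, and note that $x_0$ does not depend on $q$. Suppose that $|\xh-x^*|\le\varepsilon:=1/(L\ell^2)$ on $W$. For each $q$, the difference $R(\xh+s\one_D)-R(\xh)$ is unchanged if $\xh$ is set to zero outside $W$. By the slope bound, it is within $2L\varepsilon|W|$ of $sA(p,q)$. The inequality $G(\xh+s\one_D)\ge G(\xh)$ now gives
\[
w(D)-A(p,q)\le\frac{s|D|}2+\varepsilon|D|+\frac{2L\varepsilon|W|}s\le2M+M+14M.
\]
This holds for all $q$, so $\mathcal B$ does not occur.

If instead $\E B\le5raM$, fix $q$ with $\sum_p\pi(p)B(p,q)\le5raM$, and set
\[
\varphi=q+\tau_{2\ell},\qquad U=\max_p\big[-w(D(p,q))-B(p,q)\big].
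\]
As a process in $p$, $-w(D(p,q))$ is $X(p)$ plus a centered variable that does not depend on $p$. The image $x_a$ does not depend on $p$ either. The same argument applies with $x^*=x_a$ on $W$ and the competitors $\xh-s\one_D$. \hfill$\blacksquare$

\subsection{Proofs of Theorems \ref{thm:two} and \ref{thm:main}}
Suppose that Lemma~\ref{lem:key} applies, and let $m$ be a power of two with $8M\le m\le n$. The width of $W$ is at most $2M$. So at least $m/(8M)$ disjoint translates of $W$ fit along the central half of the middle row of a tile. Let the profile of the tile be $m/2$ plus the corresponding translates of $\varphi$. If the tile has offset zero, Lemma~\ref{lem:key} applies to each translate, and the events $\mathcal B$ are independent. Since $M\le48L\ell^2$, the expected squared error on the tile is at least
\begin{equation}\label{eq:tile}
\frac m{8M}\cdot\frac1{2L^2\ell^4}\ge\frac m{768L^3\ell^6}.
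\end{equation}

\emph{Theorem \ref{thm:two}(a).} If $n<8M$, the claimed bound is below one for large $C$. It then holds because the minimax risk over constant images is one. If some constant image has risk above $N(3\ell)^{-4}$, the bound holds for that image. Otherwise Lemma~\ref{lem:apriori}(b) shows that Lemma~\ref{lem:key} applies, and we use \eqref{eq:tile} with $m=n$.

\emph{Theorem \ref{thm:two}(b).} Here $V$ is constant, and we may take $L=(r+1)^2n^{1/3}$. If $c$ is small and $n$ is large, then $\ell\le n^{1/10}$, so $n/M\to\infty$. Take the image above with $m=n$. With probability tending to one, some event $\mathcal B$ occurs and $\|Pw\|_\infty\le L/n$.

Suppose that a minimizer is then constant on both regions. There are at most $3n$ true edges, so at most $3n(r+1)^2$ patches meet both regions. Shifting one region by $t$ thus changes $R$ by at most $3nL|t|$. Each region has at least $n^2/4$ pixels, so optimality gives $\|\xh-Py\|_\infty\le12L/n$. For large $n$ it follows that $\|\xh-x^*\|_\infty\le13L/n<1/(L\ell^2)$, which contradicts Lemma~\ref{lem:key}.

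\emph{Theorem \ref{thm:main}.} If $\E\|\xh-Py\|^2\le N\varepsilon$, the risk is at most $(\sqrt K+\sqrt{N\varepsilon})^2\le K+N(2\sqrt\varepsilon+\varepsilon)$. The upper bound therefore follows from Theorem~\ref{thm:mcp}.

When $\cE(a,r)=a^2$, the lower bound is Proposition~\ref{prop:bench}(b). So let $d=2$ and $\cE(a,r)=(ra)^{4/3}$. Put $L=19(4r)^3a$, and let $m$ be the least power of two with $m\ge16\cdot768L^3\ell^6$. For large $C$ we have $m\le e^{C\cE(a,r)}\le n$.

If $\Reg(\xh)\ge\frac12(3\ell)^{-4}$, we are done. Otherwise both parts of Lemma~\ref{lem:apriori} apply, because $1/N\le\frac12(3\ell)^{-4}$. Hence Lemma~\ref{lem:key} applies. Give every tile the profile above, and assign the offsets $0,2a,4a,6a$ according to the parities of the tile coordinates. At least a quarter of the tiles have offset zero, and by \eqref{eq:tile} each of them has risk at least $16$. The average risk per tile is thus at least $4$, against $2$ for the oracle. So $\Reg(\xh)\ge2/m^2$, which is at least $e^{-C\cE(a,r)}$ after $C$ is enlarged. \hfill$\blacksquare$

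\end{document}
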